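# When the Three-Term WYL Conjugate Gradient Algorithm Needs Its Restart: A Sharp Threshold in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the restart can be removed from the three-term WYL conjugate gradient algorithm without losing local superlinear convergence. The objective is uniformly convex, with a Hessian that is Lipschitz near the minimizer. The steps are exact, or come from an Armijo search with a finite-difference initial step. The answer depends on the Hessian $A$ at the minimizer. If $A$ is a multiple of the identity, no restart is needed. For every other $A$ in three or more variables, some objective has only linearly convergent runs that start arbitrarily near the minimizer. In two variables there is a sharp threshold $\kappa^*$ for the condition number of $A$. It is defined by two explicit infinite products and satisfies $122<\kappa^*<270$ (numerically, $\kappa^*\approx263$). Below it, every run that starts near the minimizer terminates or converges superlinearly. Above it, this fails for some objective. The threshold value itself is left undecided.

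## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is smooth and uniformly convex, with minimizer $x^*$. A conjugate gradient (CG) algorithm for (1) generates $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ is built from the gradient $g_k=\nabla f(x_k)$ and the previous direction.

With periodic restarts, the classical CG algorithms are $n$-step quadratically convergent (Cohen [5]). Li and Tian [4] extended this to the three-term method of Zhang, Zhou, and Li [3]. Wu, Li, and Yuan [1] combined that construction with the WYL formula of Wei, Yao, and Liu [2]. They obtained linear convergence without restarts and $n$-step quadratic convergence with them. Restart periods shorter than the dimension lead to different questions, recently settled for quadratics in [9].

The closest earlier results on omitting the restart are negative. Crowder and Wolfe [6] gave a linearly convergent example in three variables. Powell [7] showed that on a convex quadratic, from an arbitrary downhill direction, the classical method either terminates or converges only linearly. The Fletcher–Reeves (FR) method can remain linear even for $f(x)=\|x\|^2/2$ in the plane [8].

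The WYL parameter equals the FR parameter multiplied by $1-\cos\angle(g_k,g_{k-1})$. This factor can reduce a loss of conjugacy, but it can also amplify it. We therefore ask: *for which Hessians does the WYL factor make the restart unnecessary?*

Let $A=\nabla^2f(x^*)$ have condition number $\kappa$. Under Assumptions i and ii, and for either line search of Section 2, we prove the following.

(i) If $\kappa=1$, every run terminates or converges superlinearly, in any dimension (Theorem 3).

(ii) If $n=2$ and $1<\kappa<\kappa^*$, every run that starts near $x^*$ terminates or satisfies $\|x_k-x^*\|\le C\exp(-ck^{3/2})$ (Theorem 11).

(iii) If $n=2$ and $\kappa>\kappa^*$, or if $n\ge3$ and $\kappa>1$, some objective with this $A$ has only linearly convergent runs that start arbitrarily near $x^*$ (Theorem 13).

The main result is the threshold $\kappa^*$, defined in Section 4. The case $n\ge3$ adapts the mechanism of [6, 7]. The study of normalized iterates goes back to Akaike [10]. Our limit map is a separatrix map in the sense of Chirikov [11].

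Section 2 gives the algorithm and its planar form. Section 3 contains the basic convergence estimates. Section 4 proves superlinear convergence below the threshold, and Section 5 proves the negative results. Section 6 evaluates the products that define $\kappa^*$.

## 2. Motivation and Algorithm

The direction of [1] is given by $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)d_k-(g_{k+1}^Td_k)y_k}{\|g_k\|^2},\qquad y_k=g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k.\tag{2}$$

It satisfies $g_k^Td_k=-\|g_k\|^2$. With exact steps it is the original WYL direction. We consider two line searches.

(i) The exact line search minimizes $f$ along $d_k$.

(ii) The Armijo line search of [1, Algorithm 7] takes the largest $\alpha_k\in\{\gamma_k,\varrho\gamma_k,\varrho^2\gamma_k,\dots\}$ such that $f(x_{k+1})\le f(x_k)-\varsigma\alpha_k\|g_k\|^2$, where

$$\gamma_k=\frac{\epsilon_k\|g_k\|^2}{d_k^T(\nabla f(x_k+\epsilon_kd_k)-g_k)}.$$

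Here $\varsigma\in(0,1/2)$, $\varrho\in(0,1)$, and $\{\epsilon_k\}$ is a fixed bounded positive sequence.

**Algorithm 1** (three-term WYL algorithm without restart).

Step 0: Choose $x_0$ and one of the two line searches. Set $d_0=-g_0$ and $k=0$.

Step 1: If $g_k=0$, stop.

Step 2: Compute $\alpha_k$ and set $x_{k+1}=x_k+\alpha_kd_k$.

Step 3: Compute $d_{k+1}$ by (2), increase $k$ by one, and return to Step 1.

A *run* is a sequence generated by Algorithm 1. We write

$$u=\frac{g_k}{\|g_k\|},\qquad \hat d=\frac{d_k}{\|g_k\|},\qquad h=\frac{g_{k+1}}{\|g_k\|},\qquad h^*=u+\frac{A\hat d}{\hat d^TA\hat d}.$$

On a quadratic with exact steps, $h=h^*$. Rescaling $A$ does not change $h^*$. We also put $S(x)=\sqrt{1+x^2}$.

**The planar map.** Let $n=2$ and $\kappa>1$. We may take $A=\operatorname{diag}(1,\kappa)$. Let $J$ be the rotation by $\pi/2$, and write $u=\pm(\cos\psi,\sin\psi)$ and $\hat d=-u+tJu$. The *state* is $z=(\psi,t)$, with $\psi$ taken modulo $\pi$. Since $dy^T-yd^T=\det(y,d)J$, formula (2) becomes

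$$t_{k+1}=\det(h,\hat d)-\|h\|t_k.\tag{3}$$

Define

$$q(\psi)=\sin^2\psi+\kappa\cos^2\psi,\qquad T(\psi)=\frac{(\kappa-1)\sin\psi\cos\psi}{q(\psi)}.$$

Thus $q=(Ju)^TAJu$ and $qT=u^TAJu$. Because $h^*\perp\hat d$, putting $h=h^*$ gives a continuous odd map $G(\psi,t)=(\psi',t')$:

$$\psi'=\psi+\frac\pi2-\arctan t,\qquad b=\det(h^*,\hat d)=t+T(\psi'),\qquad \rho=\|h^*\|=\frac{|b|}{S(t)},\qquad t'=b-\rho t.$$

Put $w=t-T(\psi)$, $\omega=q(\psi)tw$, and $\sigma=\operatorname{sgn}\omega$. From $q(\psi')=\hat d^TA\hat d/S(t)^2$ and $t\hat d-J\hat d=S(t)^2Ju$ we get $q(\psi')b=(Ju)^TA\hat d=q(\psi)w$. Hence

$$t'=\Big(1-\frac{\sigma|t|}{S(t)}\Big)\frac{q(\psi)}{q(\psi')}w,\qquad w'=(1-\rho)t,\qquad \omega'=\Big(1-\frac{\sigma|t|}{S(t)}\Big)(1-\rho)\,\omega.\tag{4}$$

The FR formula would give $t'=b$ and would conserve $\omega$. The WYL formula changes $\omega$, and Lemma 4 will show that $|\omega|$ controls the progress made in two steps.

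**Motion on $\Sigma=\{\omega=0\}$.** This set consists of the curves $t=0$ and $w=0$, which $G$ interchanges. They cross at the two *corners* $(0,0)$ and $(\pi/2,0)$. Put

$$\ell=\log\kappa,\qquad a=\sinh\frac\ell2=\frac{\kappa-1}{2\sqrt\kappa},\qquad \tau(s)=\frac a{\cosh s}.$$

The *phase* of a point $(\psi,0)$ that is not a corner is $s=\log(\sqrt\kappa\,|\tan\psi|)$. Direct substitution gives the following facts.

- At this point, $|w|=\tau(s-\ell)$ and $\rho=\tau(s)$.
- Its image is $(\psi+\pi/2,\pm\tau(s))$, where $w=\rho=0$.
- Its second image is $(\psi'',0)$ with $\tan\psi''=\kappa\tan\psi$, so the phase increases by $\ell$.

By (4), these two steps multiply $\omega$ along a nearby orbit by approximately $p_\sigma(\tau(s))$, where

$$p_\sigma(x)=(1-x)\Big(1-\frac{\sigma x}{S(x)}\Big)$$

and $\sigma$ is the sign of $\omega$ after the first step.

For $|s|\le\ell/2$, write $\tau_j=\tau(s+j\ell)$. Since $\tau(\ell/2)=(\kappa-1)/(\kappa+1)<1$, only $\tau_0$ can reach $1$. The multiplier of a whole passage along $\Sigma$, entered with sign $\sigma$, is

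$$\Pi_\sigma(s)=\prod_{j<0}p_\sigma(\tau_j)\prod_{j\ge0}p_{\sigma'}(\tau_j),\qquad \sigma'=\begin{cases}\sigma,&\tau_0\le1,\\-\sigma,&\tau_0>1.\end{cases}\tag{5}$$

It extends to a continuous $\ell$-periodic function. A passage with $\tau_0>1$ reverses the sign of $\omega$ and is called a *flip*.

## 3. Convergence of Algorithm 1

The following assumptions hold throughout.

*Assumption i.* The function $f$ is twice continuously differentiable, and $mI\preceq\nabla^2f(x)\preceq MI$ for all $x$, where $m>0$.

*Assumption ii.* The Hessian is Lipschitz continuous near $x^*$.

In particular, $\|g_k\|\asymp\|x_k-x^*\|$. We consider only runs that do not terminate. Unless stated otherwise, constants depend only on $f$ and the line search.

**Lemma 2.** *There are constants $B$, $C$, and $\vartheta\in(0,1)$ such that, for all $k,j\ge0$,*

$$\|d_k\|\le B\|g_k\|,\qquad \|g_{k+j}\|\le C\vartheta^j\|g_k\|,\qquad h=h^*+O(\|g_k\|).$$

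*Proof.* Descent and uniform convexity give $\alpha_k\|d_k\|^2\le2\|g_k\|^2/m$. Also $\|y_k\|\le2\|g_{k+1}-g_k\|\le2M\alpha_k\|d_k\|$. By (2), we may take $B=1+8M/m$.

Both $\gamma_k$ and the exact step have the form $\|g_k\|^2/d_k^THd_k$, where $H$ is an average of Hessians within distance $O(\|g_k\|)$ of $x_k$. They are therefore at least $1/(MB^2)$. Every step of length at most $1/(MB^2)$ passes the Armijo test. Hence $f(x_k)-f(x_{k+1})\ge c\|g_k\|^2$, which gives the second bound.

For small $\|g_k\|$, the Hessians involved equal $A+O(\|g_k\|)$. Then

$$f(x_k+\gamma_kd_k)-f(x_k)=-\tfrac12\gamma_k\|g_k\|^2\big(1+O(\|g_k\|)\big),$$

so $\gamma_k$ is accepted, and the third estimate follows for both searches. When $\|g_k\|$ is not small, it holds because $h$ and $h^*$ are bounded. □

**Theorem 3.** *If $A$ is a multiple of the identity, every run satisfies $\|g_{k+1}\|/\|g_k\|=O(1/k)$, with a constant that may depend on $x_0$.*

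*Proof.* In this proof let $t_k=\|d_k+g_k\|/\|g_k\|$. By (2), the vector $(d_{k+1}+g_{k+1})/\|g_{k+1}\|$ is a positively homogeneous function of $h$ of degree one, smooth away from zero. It is therefore Lipschitz in $h$.

We have $\|h^*\|=t_k/S(t_k)$ and $u^Th^*=\|h^*\|^2$. At $h=h^*$ the vector above equals $(\|h^*\|-u^Th^*)\hat d$. Lemma 2 gives

$$t_{k+1}=t_k-t_k^2/S(t_k)+O(\vartheta^k).$$

For large $C'$, the numbers $\bar t_k=t_k+C'\vartheta^k$ satisfy $\bar t_{k+1}\le\bar t_k-c\bar t_k^2$. So $t_k=O(1/k)$, and $\|h\|\le t_k+O(\vartheta^k)=O(1/k)$. □

From here to the end of Section 4, $n=2$ and $\kappa>1$. For a run, put $e_k=\|g_k\|/|\omega_k|$. For an exact orbit of $G$, put $e_k=0$.

**Lemma 4.** *Every run satisfies*

$$|\omega_{k+1}|\le C(|\omega_k|+\|g_k\|),\qquad \frac{\|g_{k+2}\|}{\|g_k\|}\le C(|\omega_k|+\|g_k\|).\tag{6}$$

*If $\omega_k\ne0$, then, with primes denoting values at $G(z_k)$,*

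$$z_{k+1}=G(z_k)+O(e_k),\quad t_{k+1}=t_k'(1+O(e_k)),\quad w_{k+1}=w_k'+O(e_k|t_k|),\quad \omega_{k+1}=\omega_k'+O(e_k|\omega_k|).\tag{7}$$

*Proof.* Since $|t_k|\le B$, we have $\rho(z_k)\asymp|t_k'|\asymp|w_k|$. Lemma 2 and (3) give

$$t_{k+1}=t_k'+O(\|g_k\|),\qquad |w_k|\operatorname{dist}(\psi_{k+1},\psi_k')=O(\|g_k\|).$$

Also $|\partial_\psi\omega|\le C|t|$. Changing first $\psi$ and then $t$, we get $\omega_{k+1}=\omega_k'+O(\|g_k\|)$. These estimates give the first part of (6). They give (7) because $\|g_k\|/|w_k|=q(\psi_k)e_k|t_k|$.

Finally, $\|g_{k+1}\|/\|g_k\|\le C(|t_{k+1}|+\|g_k\|)$ and $\|g_{k+2}\|/\|g_{k+1}\|\le C(|w_{k+1}|+\|g_k\|)$. Multiplying proves the second part of (6). □

The next two lemmas apply to runs and to orbits of $G$. In them, the index $0$ may denote any iteration.

**Lemma 5.** *There is $\delta_0>0$ with the following property. Suppose that $\omega_0\neq0$, $|\psi_0|\le\pi/4$, $j\ge0$, and $\max\{|t_0|,\kappa^j|w_0|,e_0\}\le\delta\le\delta_0$. Then*

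$$t_{2j}=\kappa^{-j}t_0(1+O(\delta)),\qquad w_{2j}=\kappa^jw_0(1+O(\delta)),\qquad \psi_{2j}=O(\delta),$$

*and $\omega_k=\omega_0(1+O(\delta))$ for $0\le k\le2j$.*

*Proof.* Since $|T(\psi)|\le|t|+|w|$, a state with small $t$ and $w$ lies within $O(|t|+|w|)$ of a corner. The corners alternate, and $q(0)=\kappa$, $q(\pi/2)=1$. By (4) and (7), two steps from a state $z_k$ near $(0,0)$ multiply $t$ by $\kappa^{-1}$ and $w$ by $\kappa$, and each step preserves $\omega$. The relative errors are $O(|t_k|+|w_k|+e_k+e_{k+1})$.

Suppose that the asserted formulas hold within a factor of two up to some time. The sum of the errors so far is then at most

$$C\sum_{i\le j}\big(\kappa^{-i}|t_0|+\kappa^i|w_0|+\vartheta^{2i}e_0\big)=O(\delta).$$

For small $\delta_0$, this closes the induction. □

We take $\delta_0$ so small that the factors $1+O(\delta)$ lie in $[1/2,2]$. Near $(0,0)$, the pair $(t,w)$ is a coordinate system. For $tw\ne0$, define

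$$s(z)=\log\frac{\kappa|w|}{2a},\qquad v(z)=\log\frac{\kappa|tw|}{4a^2}.$$

The triple $(\sigma,s,v)$ determines $z$ up to sign. As $z\to(0,0)$, we have $v=\log(|\omega|/4a^2)+o(1)$.

**Lemma 6.** *Consider a sequence of runs or orbits for which $z_0\to(0,0)$, $|t_0|\asymp|w_0|$, $e_0\to0$, and $\omega_0\ne0$ has a fixed sign $\sigma$. Suppose that $s(z_0)\to\bar s$ modulo $\ell$. Let $N$ be integers such that $N\ell+v(z_0)$ is bounded.*

*(a) If $\Pi_\sigma(\bar s)\ne0$, then $|\omega_k|\asymp|\omega_0|$ for $k\le2N+1$. Moreover, $z_{2N+1}\to(0,0)$, $|t_{2N+1}|\asymp|w_{2N+1}|$, and*

$$\frac{\omega_{2N+1}}{\omega_0}\to\Pi_\sigma(\bar s),\qquad s(z_{2N+1})=s(z_0)+v(z_{2N+1})+N\ell+o(1).$$

*(b) If $\Pi_\sigma(\bar s)=0$, there are indices $k\le2N+1$ such that $\omega_k/\omega_0\to0$ and $\max_{i\le k}|\omega_i|=O(|\omega_0|)$.*

*Proof.* Take $|\bar s|\le\ell/2$, and choose integers $N_0$ with $s(z_0)+N_0\ell\to\bar s$. Then $N_0\to\infty$ and $N-N_0\to\infty$. Fix a large integer $j_0$.

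Apply Lemma 5 up to time $2(N_0-j_0)$. This changes $\omega$ by a factor $1+O(\kappa^{-j_0})$. Every limit point of the resulting states has the form $(\psi,0)$, with phase $\bar s-j_0\ell+O(\kappa^{-j_0})$.

By (7) and the continuity of $G$, the next $4j_0+1$ steps follow the motion on $\Sigma$, as long as $|\omega_k/\omega_0|$ stays bounded below. Their multipliers are those that make up (5), with errors $O(\kappa^{-j_0})+o(1)$.

In case (b), the factors with $j<0$ are nonzero and $\tau(\bar s)=1$. Hence $\limsup|\omega_{2N_0+1}/\omega_0|=O(\kappa^{-j_0})$. Letting $j_0\to\infty$ proves (b).

In case (a), no multiplier approaches zero. At time $2(N_0+j_0)+1$ the state is near $(0,0)$, with $|w|\asymp|\omega_0|$ and

$$|t|=2a\,e^{-\bar s-j_0\ell}\big(1+O(\kappa^{-j_0})+o(1)\big).$$

Since $\kappa^{N-N_0}\omega_0\to0$, Lemma 5 applies to the remaining $N-N_0-j_0$ pairs of steps. Letting $j_0\to\infty$, we obtain $\omega_{2N+1}/\omega_0\to\Pi_\sigma(\bar s)$ and

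$$\log(|t_{2N+1}|/2a)=-s(z_0)-N\ell+o(1).$$

The left side equals $v(z_{2N+1})-s(z_{2N+1})$. Both $s$ and $v$ have changed by bounded amounts, so $|t|\asymp|w|$ holds again. □

## 4. The Threshold and Superlinear Convergence

Lemma 6 leads to the *limit map*

$$v_{i+1}=v_i+\log|\Pi_{\sigma_i}(s_i)|,\qquad s_{i+1}\equiv s_i+v_{i+1}\pmod\ell,\qquad \sigma_{i+1}=\sigma_i\operatorname{sgn}\Pi_{\sigma_i}(s_i).\tag{8}$$

We represent phases in $[-\ell/2,\ell/2]$. An orbit ends if it meets a zero of $\Pi$.

On the interval where $\tau(s)>1$, put $U(s)=-\Pi_+(s)$ and $V(s)=-\Pi_-(s)$. Explicitly,

$$U(s)=|p_-(\tau_0)|\prod_{j<0}p_+(\tau_j)\prod_{j>0}p_-(\tau_j),\qquad V(s)=|p_+(\tau_0)|\prod_{j<0}p_-(\tau_j)\prod_{j>0}p_+(\tau_j).$$

**The threshold $\kappa^*$** is the infimum of those $\kappa>1$ for which there are $s\in\mathbb R$ and $r\ge0$ with $\tau(s)>1$, $\tau(r)>1$, and

$$U(s)\ge e^{2(r-s)}\ge\frac1{V(r)}.\tag{9}$$

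We record some elementary bounds. For $0<x<1$, we have $0<p_\sigma(x)\le1-x^2$. For $x\ge1$, we have $1-x/S=1/(S(S+x))$ and $S(S+x)\ge2x^2+1.4$. Consequently,

$$U(s)<2(\tau(s)-1),\qquad V(r)\le\frac{\tau(r)-1}{2\tau(r)^2+1.4}<0.11.\tag{10}$$

A passage that is not a flip satisfies

$$0\le\Pi_\sigma\le1-\tau(\ell/2)^2=\frac{4\kappa}{(\kappa+1)^2}<1.\tag{11}$$

We also use

$$\chi_\sigma(x)=x\frac d{dx}\log|p_\sigma(x)|=\frac x{x-1}-\frac{x^2}{S(x)^2}-\frac{\sigma x}{S(x)}.$$

This function has the following properties.

- On $(0,1)$, $\chi_+<-x$ and $\chi_-<0$.
- On $(0,0.3]$, $\chi_-\ge-0.75x$. Indeed, $\chi_-/x=-1/(1-x)+1/(S^2(S+x))$, which is decreasing and exceeds $-0.75$ at $0.3$.
- On $(1,\infty)$, $\chi_->1$ and $\chi_+>1/x-1$. There $\chi_+$ is decreasing, and $\chi_+(3.3)<-0.43$.

**Lemma 7.** *One has $122<\kappa^*<270$. For every $\kappa>\kappa^*$, condition (9) has a solution with both inequalities strict.*

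*Proof.* By (10), condition (9) forces $a>5.5$, and hence $\kappa>122.9$. Section 6 gives a strict solution at $\kappa=270$, which persists for slightly smaller $\kappa$.

Start from any solution and increase $\ell$. Keep $s$ fixed, and let $r$ increase at rate $1/4$. Then $2(r-s)$ increases at rate $1/2$, and $\log a$ increases at rate $\frac12\coth(\ell/2)$. Both $\tau(s)$ and $\tau(r)$ increase.

For $j\ne0$, the numbers $|s+j\ell|$ and $|r+j\ell|$ exceed $\ell/2$ and increase at rate at least $3/4$. Since $\frac12\coth(\ell/2)<\frac34\tanh(\ell/2)$, the corresponding $\tau_j$ decrease. So all factors of $U$ and $V$ with $j\ne0$ increase.

The logarithm of the central factor of $U$ increases at a rate greater than $1/2$, because $\chi_->1$. For $V$, the corresponding rate is greater than

$$-\tfrac12(1-1/a)\coth(\ell/2)=-\tfrac12(1-1/a)\sqrt{1+a^{-2}}>-\tfrac12.$$

Both inequalities in (9) therefore become and remain strict. □

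Call $(s,r)$ a *gain pair* if $\tau(s)>1$, $\tau(r)>1$, and $U(s)V(r)\ge1$.

**Lemma 8.** *Let $\kappa\le270$.*

*(a) Every gain pair satisfies $r>0$, $\tanh r>0.65$, and*

$$-0.2<r-s<\ell/2+1,\qquad 2.2<-\log V(r)\le\log U(s)<2.67.$$

*(b) If some gain pair satisfies $2(r-s)\le\log U(s)$, then (9) has a solution.*

*Proof.* (a) We have $a<8.2$, so $U<14.4$. By (10), a gain pair has $\tau(s)>5.5$. Thus $\kappa>122$ and $|s|<0.96$, and the logarithmic bounds follow.

Put $x=\tau(r)$. The inequality $1/V(r)<2(a-1)$ and (10) give $x<a-2$. So $1/\cosh r<1-2/8.2$, which yields $\tanh|r|>0.65$, $|r|>0.77$, and $e^{-2|r|}<0.213$.

Suppose that $r<0$. Then

$$x\,\tau(r+\ell)=\frac{\kappa-2+\kappa^{-1}}{\kappa+\kappa^{-1}+\kappa e^{-2|r|}+\kappa^{-1}e^{2|r|}}\ge\frac{\kappa-2}{1.213\kappa+1.01}>0.8.$$

For $0<\xi<1$ we have $p_+(\xi)\le(1-\xi)/(1+\xi)$. Keeping only the factors $j=0,1$ of $V$, we obtain

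$$V(r)\le\frac{(x-1)(x-0.8)}{2x^2(x+0.8)}<\frac1{14.4}.$$

The last inequality is equivalent to $(x-0.6)(x-2.9)^2+1.07x-0.714>0$, which holds for $x\ge1$. This contradicts $UV\ge1$. Hence $0.77<r<\ell/2$, and (a) follows.

(b) The gain pairs with $2(r-s)\le\log U(s)$ form a nonempty compact set. Maximize $U(s)V(r)$ over it. If the constraint holds with equality at a maximizer, then (9) holds. Otherwise both $dU/ds$ and $dV/dr$ vanish there. We show that this is impossible.

For $s\ge0$, the central factor of $U$ is nonincreasing. For each $j\ge1$, the factors $\pm j$ together contribute at most

$$-\tanh(\ell/2)\,\tau_{-j}+0.75\,\tau_j<0$$

to $d\log U/ds$. Here we used $\tau_j\le\tau_{-j}$, $\tau_j<0.1$, and $\tanh(\ell/2)>0.98$. So the maximizer has $s<0$, and therefore $e^{2r}<U(s)<2a-2$.

Since $a>5.5$ and $\sqrt\kappa>2a$, it follows that

$$\tau(r)>\frac{2a\sqrt{2a-2}}{2a-1}>3.3,\qquad \sum_{j\ge1}\tau(r-j\ell)\le\frac{e^r}{\sqrt\kappa}<\frac{\sqrt{2a-2}}{2a}<\frac3{11}.$$

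The factors of $V$ with $j>0$ increase with $r$. Hence

$$\frac{d\log V}{dr}>0.65\cdot0.43-0.75\cdot\frac3{11}>0,$$

a contradiction. □

**Lemma 9.** *If $1<\kappa<\kappa^*$, then $\inf_iv_i=-\infty$ on every infinite orbit of (8).*

*Proof.* Suppose that $v_i$ is bounded below. By (11), the orbit has infinitely many flips, and their multipliers alternate between $U$ and $V$. If $a\le5.5$, then $U(s)V(r)<0.99$ for all flip phases, which is impossible. So $\kappa>122$ and $\ell>4.8$, and the bound in (11) is below $1/30$.

Call the part of an orbit between two successive states of the same sign a *rise* if $v$ does not decrease over it. Since $UV<1.6$, a rise consists of exactly two flips, whose phases form a gain pair $(s,r)$. Write $\Delta=r-s$. By (8), the middle state has $v\equiv\Delta$ in a rise between plus states, and $v\equiv-\Delta$ in a rise between minus states.

In the latter case, the two end values are $-\Delta-\log V(r)$ and $-\Delta+\log U(s)$, shifted by a common multiple of $\ell$. By Lemma 8(a), they lie in one translate $I+\nu\ell$, $\nu\in\mathbb Z$, of

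$$I=(1.2-\ell/2,\ 2.87).$$

The length of $I$ is less than $\ell$. Choose a point $v^\circ$ between two consecutive translates. The successive values of $v$ at minus states can cross the points of $v^\circ+\ell\mathbb Z$ only downward. Being bounded below, they eventually stay between two consecutive such points. Since only a $U$-flip increases $v$, the whole orbit is bounded.

Let $\mathcal L$ be its set of limit points. It is compact, it avoids the zeros of $\Pi$, and (8) maps it onto itself. Each of its points lies on a two-sided orbit in $\mathcal L$, along which both signs recur in both directions. Among the minus states of $\mathcal L$, one with least $v$ begins a rise, and one with greatest $v$ ends a rise. So all minus values in $\mathcal L$ lie in a single translate $I+\nu\ell$.

Take a plus state of $\mathcal L$ with least value $v_{\min}$. It begins a rise, with gain pair $(s,r)$. Shift $v$ by a multiple of $\ell$ so that the middle state of this rise has $v=\Delta$. Then

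$$v_{\min}=\Delta-\log U(s).$$

Since $\Delta\in I+\nu\ell$ and $\Delta<\ell/2+1$, we have $\nu\le0$.

Next take a minus state of $\mathcal L$ with greatest value $v_{\max}$. It ends a rise, with gain pair $(\hat s,\hat r)$ and difference $\hat\Delta$. Then

$$v_{\max}=\log U(\hat s)-\hat\Delta+\nu\ell,$$

and the preceding plus state has value $-\hat\Delta+\nu\ell$.

The inequalities $\Delta\le v_{\max}$ and $v_{\min}\le-\hat\Delta+\nu\ell$ now give

$$\Delta+\hat\Delta\le\min\{\log U(s),\ \log U(\hat s)\}.$$

The pair with the smaller difference satisfies the hypothesis of Lemma 8(b). So (9) has a solution, contrary to $\kappa<\kappa^*$. □

**Lemma 10.** *Let $1<\kappa<\kappa^*$ and $\xi\in(0,1)$. There are $\eta\in(0,1/2)$ and $K\ge1$ with the following property. If a run has $0<|\omega_i|\le\eta$ and $e_i\le\eta$, then for some $j$ with $i<j\le i+K\log(1/|\omega_i|)$,*

$$|\omega_j|\le\xi|\omega_i|,\qquad \max_{i\le k\le j}|\omega_k|\le K|\omega_i|.$$

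*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$ and $K\to\infty$. Renumber so that $i=0$. It suffices to find a subsequence on which the conclusion holds with a fixed $K$. Until $|\omega_k|$ falls to $\xi|\omega_0|$, we have $e_k=O(e_0)\to0$. If that fall occurs during any of the stages below, we are done.

Pass to a subsequence on which $z_0$ converges to a point of $\Sigma$. If this point is a corner, we may assume, after one step, that it is $(0,0)$. Apply Lemma 5 with the largest admissible $j$. This leads to states with $|w|\ge\delta_0/(2\kappa)$. So we may assume that the limit is not a corner.

A bounded number of steps along $\Sigma$ then leads to states near $(0,0)$ for which $w\to0$ and $|t|$ has a limit in $(0,\delta_0)$. Lemma 5 carries these to states that tend to $(0,0)$ with $|t|\asymp|w|$. These stages take $O(\log(1/|\omega_0|))$ steps and increase $|\omega|$ by at most a bounded factor.

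Pass to a further subsequence on which $\sigma$ is fixed and both $s$ and $v$ converge modulo $\ell$. By Lemma 6, any fixed number of subsequent passages converges to an orbit of (8), after a common shift of $v$ by a multiple of $\ell$. Each passage takes $O(\log(1/|\omega_0|))$ steps.

The limiting orbit either meets a zero of $\Pi$ or, by Lemma 9, falls below any given level. In both cases Lemma 6 gives $|\omega_j|\le\xi|\omega_0|$ after a fixed number of passages, with bounded growth before that time. □

**Theorem 11.** *Let Assumptions i and ii hold, with $n=2$ and $1<\kappa<\kappa^*$. There are $C,c>0$ and a neighborhood of $x^*$ such that every run starting there terminates or satisfies*

$$\|g_{k+2}\|\le Ce^{-c\sqrt k}\|g_k\|,\qquad \|x_k-x^*\|\le Ce^{-ck^{3/2}}.$$

*Proof.* Let $\bar g_k=C\vartheta^k\|g_0\|$ be the bound on $\|g_k\|$ from Lemma 2. Choose $n_0\ge1$ with $\vartheta^{n_0}\le1/2$. By (6), there is $C_1\ge1$ such that

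$$|\omega_{j+l}|\le C_1(|\omega_j|+\bar g_j),\qquad 0\le l\le n_0.$$

Apply Lemma 10 with $\xi=1/(4C_1)$, and put $\eta_i=2^{-i}\eta$. We construct indices $k_i$ such that

$$|\omega_{k_i}|\le\eta_i,\qquad \bar g_{k_i}\le\xi\eta\eta_i.$$

Since $\omega_0=0$, we can take $k_0=0$ when $x_0$ is close to $x^*$.

If $|\omega_{k_i}|\le\xi\eta_i$, put $j=k_i$. Otherwise $e_{k_i}\le\eta$, and Lemma 10 gives $j\le k_i+K\log(1/(\xi\eta_i))$ with $|\omega_j|\le\xi\eta_i$. In both cases, $k_{i+1}=j+n_0$ has the required properties. Moreover, $|\omega_k|\le K\eta_i$ for $k_i\le k\le k_{i+1}$.

Since $k_{i+1}-k_i=O(i+1)$, we obtain $|\omega_k|\le Ce^{-c\sqrt k}$. The first assertion follows from (6). Multiplying it over indices of the same parity gives the second, after adjusting the constants. □

## 5. Linear Convergence of Algorithm 1

Fix a positive definite matrix $A$. Let $u$ be a unit vector, and let $\mathbf t\perp u$ be nonzero. Apply (2) with exact steps to $\frac12x^TAx$, starting from the gradient $u$ and the direction $-u+\mathbf t$. Call $(u,\mathbf t)$ *slow* if this iteration never terminates and $\inf_k\|g_{k+1}\|/\|g_k\|>0$.

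**Lemma 12.** *Suppose there is a sequence of slow pairs with $\mathbf t\to0$ and $\mathbf t/\|\mathbf t\|\to\mathbf e$, where $\mathbf e$ is an eigenvector of $A$. Then some $f\in C^\infty$ satisfies Assumptions i and ii with $x^*=0$ and $\nabla^2f(0)=A$, and has infinite runs with $\inf_k\|g_{k+1}\|/\|g_k\|>0$ that start arbitrarily near $0$. This holds for both line searches.*

*Proof.* Let $A\mathbf e=\lambda\mathbf e$. For $R>0$ and a slow pair, prescribe

$$g_0=-R\frac{\mathbf t}{\|\mathbf t\|},\quad g_1=R\|\mathbf t\|u,\quad \alpha_0=\frac{\|g_0\|^2}{g_0^TAg_0},\quad x_1=A^{-1}g_1,\quad x_0=x_1+\alpha_0g_0.$$

Formula (2) gives $d_1=R\|\mathbf t\|(-u+\mathbf t)$. Continue from $x_1$ by the iteration on the quadratic. Call $x_k+\epsilon_kd_k$ a *probe point*.

The vector $\zeta=g_0-Ax_0$ is orthogonal to $g_0$. Along the sequence of slow pairs, with $R$ fixed, we have

$$\zeta\to0,\qquad x_0\to\bar x=-R\mathbf e/\lambda,\qquad x_0+\epsilon_0d_0\to\bar x+\epsilon_0R\mathbf e.$$

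By the estimates of Lemma 2, all later iterates and probe points tend to $0$ uniformly.

We choose runs and disjoint closed balls $B_i\not\ni0$ inductively. At stage $i$, the earlier iterates and probe points accumulate only at $0$. Choose $R<1/i$ so that $\bar x$ is none of these points, and so that $\bar x$ and $\bar x+\epsilon_0R\mathbf e$ lie outside the earlier balls. Choose a ball $B_i$ about $\bar x$ that avoids the earlier balls, iterates, and probe points, and also $0$ and $\bar x+\epsilon_0R\mathbf e$. Let $\varphi_i$ be a smooth cutoff supported in $B_i$ and equal to $1$ near $\bar x$.

Now take a slow pair so far along the sequence that the following hold.

- The cutoff $\varphi_i$ equals $1$ near $x_0$.
- All other iterates and all probe points of this run avoid $B_1,\dots,B_i$.
- The derivatives of $f_i(x)=\varphi_i(x)\zeta^T(x-x_0)$ up to order $i+2$ have norm at most $2^{-i-1}\lambda_{\min}(A)$.

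The function $f=\frac12x^TAx+\sum_if_i$ has the required regularity and convexity, and $\nabla^2f(0)=A$. It has the prescribed gradient at every iterate, and the gradient of the quadratic at every probe point.

Since $g_{k+1}^Td_k=0$, the prescribed steps are exact. They also equal $\gamma_k$; for $k=0$ this uses $\zeta\perp g_0$. Finally, $f(x_k)-f(x_{k+1})=\frac12\alpha_k\|g_k\|^2$, so the Armijo test accepts them. □

**Theorem 13.** *Suppose that $n=2$ and $\kappa>\kappa^*$, or that $n\ge3$ and $\kappa>1$. Then the conclusion of Lemma 12 holds for $A$. In particular, local superlinear convergence fails.*

*Proof.* It suffices to construct the slow pairs.

*Case $n=2$.* Define

$$E_1(s,r)=\log U(s)+2s-2r,\qquad E_2(s,r)=\log V(r)+2r-2s.$$

By Lemma 7, both are positive at some point $(s_1,r_1)$. The functions $U$ and $V$ tend to zero at the left endpoint of the interval $\{\tau>1\}$. So we can choose $s_0<\min(s_1,r_1)$ in that interval with $U(s_0)<1$ and $V(s_0)<1$.

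Consider the rectangle $[s_0,s_1]\times[s_0,r_1]$. The function $E_1$ is negative on the side $s=s_0$ and positive on the side $s=s_1$. The function $E_2$ is negative on $r=s_0$ and positive on $r=r_1$.

For a large integer $N$, let $Z_\sigma(s,v)$ be the state near $(0,0)$, defined up to sign, with coordinates $(\sigma,\ s-N\ell,\ v-2N\ell)$. Apply Lemma 6 with $2N$ in place of $N$. It shows that $G^{4N+1}$ maps $Z_+(s,v)$ to $Z_-(r,\tilde v)$, and $Z_-(r,\tilde v)$ back to $Z_+(s,v)$, exactly when

$$\tilde v=v+\log U(s)+o(1),\quad r=s+\tilde v+o(1),\quad v=\tilde v+\log V(r)+o(1),\quad s=r+v+o(1).$$

The error terms are continuous functions of the unknowns. They tend to zero uniformly for $(s,r)$ in the rectangle and bounded $v,\tilde v$.

Substitute $\tilde v=r-s+\xi_1$ and $v=s-r+\xi_2$. The equations become

$$\xi_1=o(1),\qquad \xi_2=o(1),\qquad E_1+\xi_2-\xi_1=o(1),\qquad E_2+\xi_1-\xi_2=o(1).$$

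The Poincaré–Miranda theorem [12] states that a continuous map of a box has a zero if each component has opposite signs on the corresponding pair of opposite faces. For small fixed $\delta$ and all large $N$, it applies on the product of the rectangle with $[-\delta,\delta]^2$.

Because $G$ is odd, we obtain periodic points of $G$ that tend to $(0,0)$ and have $\omega\ne0$. The set $\Sigma$ is forward invariant, so $w$, and hence $\rho$, is nonzero at every point of each such finite orbit. These points give slow pairs $(u,tJu)$ with $t\to0$ and $Ju$ tending to an eigenvector. A subsequence satisfies the hypothesis of Lemma 12.

*Case $n\ge3$.* Work in a three-dimensional invariant subspace on which $A$ is not scalar. Choose an eigenvector $\mathbf e$ there such that $A$ is not scalar on its orthogonal complement in that subspace.

There are orthonormal bases $(u,\mathbf n,\mathbf p)$ with $\mathbf n\to\mathbf e$ for which $u^TA\mathbf p$ has a nonzero limit, while $u^TA\mathbf n$ and $\mathbf p^TA\mathbf n$ are nonzero. To obtain them, take $\mathbf n$ not to be an eigenvector, and rotate $(u,\mathbf p)$ slightly if necessary. Put

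$$\mathbf t=x\mathbf n,\qquad x=\frac{u^TA\mathbf n}{\mathbf n^TA\mathbf n}\to0.$$

Start from $g_1=u$ and $d_1=-u+\mathbf t$. Then $\mathbf n^TAd_1=0$. So $g_2=\mu\mathbf p$, where $\mu=\mathbf p^TAd_1/d_1^TAd_1$ is nonzero far along the sequence.

Whenever $g_{k+1}\perp g_k$, formula (2) has the FR parameter $\beta_{k+1}=\|g_{k+1}\|^2/\|g_k\|^2$, and $d_{k+1}^TAd_k=0$. Then $g_{k+2}$ is orthogonal to $d_k$ and $d_{k+1}$, and hence to $g_{k+1}$. Thus consecutive gradients stay orthogonal. For $k\ge2$,

$$Ag_k=-\frac{g_{k+1}-g_k}{\alpha_k}+\beta_k\frac{g_k-g_{k-1}}{\alpha_{k-1}}.$$

The identity $g_{k+1}^TAg_k=g_k^TAg_{k+1}$ now shows that

$$\frac{g_{k+2}^Tg_k}{\alpha_k\alpha_{k+1}\|g_k\|^2}$$

is independent of $k\ge1$. It is nonzero, because $g_3^Tg_1=-\alpha_2x\mu\,\mathbf p^TA\mathbf n$.

The steps are bounded below, so $\|g_{k+2}\|\ge c\|g_k\|$. The one-step ratios are bounded above, so they are also bounded below. The pairs are therefore slow, and a subsequence satisfies the hypothesis of Lemma 12. □

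## 6. Numerical Results

This section gives the evaluation used in Lemma 7. Take $\kappa=270$, $e^s=1.15$, and $e^r=4$.

Since $p_\sigma(x)\ge1-2x$ on $[0,1]$, the factors with $|j|\ge2$ have product at least $1-4\kappa^{-3/2}\cosh s$ in $U(s)$. The same bound holds with $r$ in $V(r)$. Table 1 lists lower bounds for all the factors.

**Table 1.** Lower bounds for the factors of $U$ and $V$ at $\kappa=270$.

| | $j=0$ | $j=-1$ | $j=1$ | remaining factors | product |
|---|---|---|---|---|---|
| $U(s)$ | 14.158 | 0.8655 | 0.9971 | 0.998 | 12.19 |
| $V(r)$ | 0.0915 | 0.9360 | 0.9699 | 0.998 | 0.08289 |

Thus

$$U(s)>12.19>e^{2(r-s)}=12.098\ldots>12.07>1/V(r),$$

so (9) holds strictly.

To locate the threshold more closely, one can maximize $\log(U(s)V(r))$ along the curve $E_1=0$. The maximum is approximately $-0.015$ at $\kappa=256$ and $0.016$ at $\kappa=270$. Interpolation gives $\kappa^*\approx263$. This estimate is not certified and is not used in any proof.

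## 7. Conclusions

Under Assumptions i and ii, and for the two line searches considered, the restart can be dropped without losing local superlinear convergence when the Hessian at the minimizer is scalar, or when $n=2$ and $\kappa<\kappa^*$. For every other Hessian, except possibly when $n=2$ and $\kappa=\kappa^*$, dropping it loses this guarantee. The threshold arises because the sign of $\omega$ alternates between passages that amplify it and passages that damp it. Above $\kappa^*$, the two effects can balance on a periodic orbit.

Three issues remain. (i) At $\kappa=\kappa^*$, the limit map alone does not decide the question. (ii) Theorem 13 is a worst-case statement, and it does not measure the set of slow starting points. (iii) General Wolfe steps need not satisfy the third estimate of Lemma 2 and would require a different analysis.
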